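\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gd}{G_{\rm det}}
\newcommand{\Gr}{G_{\rm ran}}

\begin{document}
\title{\normalsize\textbf{ORDER-OPTIMAL DECENTRALIZED TRIGGERING WITH GUARANTEED $\mathcal{L}_p$ PERFORMANCE IN THE FAST-SAMPLING REGIME}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a state is measured by $n$ separate sensors, each must decide when to transmit without seeing the other coordinates. This paper determines how many packets they need to guarantee an $\mathcal{L}_p$-gain, $1<p<\infty$, for estimating a linear output, or for regulating it when the plant is fully actuated. The plant is nonlinear and globally Lipschitz, and each coordinate has its own disturbance input. Our bounds match up to a factor depending only on $p$ once the rates exceed a constant multiple of the Lipschitz constant. In this regime, no deterministic triggering rule improves on the worst-case rate of periodic sampling by more than a constant factor. A randomized dynamic rule improves on it by a factor of order up to $\sqrt n$ and is order-optimal among all rules. It satisfies the gain inequality and has a positive minimum inter-event time for every disturbance and every outcome of its coin tosses. Its rate bound holds almost surely for bounded disturbances that cannot foresee the coins.
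\end{abstract}

\section{Introduction}
Event-triggered control replaces the sampling clock by a condition on measured signals, in the hope of obtaining the same performance from fewer transmissions \cite{tabuada,Girard}. Disturbances make this difficult, since they can both spoil performance and drive the inter-event times to zero \cite{separation}. Ghodrat and Marquez \cite{GM} designed a dynamic triggering condition for nonlinear plants that guarantees an $\mathcal{L}_p$-gain, up to a bias term, together with a positive minimum inter-event time (MIET). Their condition uses the whole state. They leave the case of $n$ independent sensors open \cite[Remark 1]{GM}, and they remark on the lack of a fair way to compare different rules.

Decentralized designs with stability or $\mathcal{L}_p$ guarantees exist \cite{WangLemmon,MazoCao,Dolk}, but they give sufficient conditions and do not say how many transmissions are necessary. Comparisons with optimal periodic sampling are available for one sensor, linear plants and $p=2$. The controller in \cite{MiMirkin} never samples faster than the optimal periodic one. In \cite{AH} it is shown, under restrictions on the memory and regularity of the policies, that the periodic gain and rate cannot both be improved. With many sensors there is more room for improvement: an event-based network can shift its traffic to the sensors that are currently disturbed, and each silent sensor conveys information.

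\emph{Statement of contributions:} We compare rules by their worst-case long-run transmission rates at equal $\mathcal{L}_p$-gain. Let $K\xi$ be the output of interest, let $K_i$ be the $i$th column of $K$, and let sensor $i$ transmit at rate $r_i$. We assume that the plant has a global Lipschitz constant $L$, that each coordinate has its own disturbance input, and that $1<p<\infty$. When all $r_i$ exceed a constant multiple of $L$, we obtain the following, with constants depending only on $p$.

\emph{Deterministic rules.} The best gain has the order of
\begin{equation}\label{Gd}
\Gd(r)=\sup_{\nu>0}\frac{\|K_{\{i:\,r_i\le\nu\}}\|}{\nu},
\end{equation}
where $K_S$ consists of the columns indexed by $S$. Periodic sampling attains this order. The lower bound allows unlimited memory, arbitrary packets, overhearing between sensors, and a rate budget that is shared adaptively.

\emph{Randomized rules.} The best gain has the order of
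\begin{equation}\label{Gr}
\Gr(r)=\max_i\frac{\|K_i\|}{r_i},
\end{equation}
which can be smaller by the factor $\sqrt n$. The gain is guaranteed in the same deterministic sense as in \cite{GM}, for all outcomes of the coins. The bias term serves as an initial credit, and a dynamic variable makes the network repay unlucky outcomes by extra transmissions. We count packets and not bits; this rule occasionally sends a long packet.

The closest precedent lies in distributed counting. There, tracking a sum of $n$ increasing counters costs $\sqrt n$ times less with randomization than without \cite{YiZhang,HYZ}, also for adaptively chosen inputs \cite{XZH}; non-monotone streams are treated in \cite{FO}. From this literature we take unbiased random reporting, and the idea of an adversary that provokes a transmission whenever it can. Those randomized protocols are allowed to fail with positive probability. To our knowledge, the laws (\ref{Gd}) and (\ref{Gr}) for general $K$ and $p$, the multiscale lower bound, and the saving with a gain that never fails are new. Stochastic triggers have also been used for a different purpose, namely to preserve Gaussian posteriors \cite{Han}.

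\textit{Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|w\|_{p,T}=(\int_0^T\|w\|^pdt)^{1/p}$. Throughout, $1<p<\infty$ and $1/p+1/q=1$. The symbol $C_p$ denotes a constant that depends only on $p$ and may change between occurrences. The vector $r\vee L$ has entries $\max\{r_i,L\}$. For a bounded interval $I$, $\Lambda_I(t)$ is the distance from $t$ to $\R\setminus I$. It is a tent function whose derivative is the Haar function of $I$, with values $\pm1$.

\section{Event triggered control system}
Consider the plant
\begin{equation}\label{plant}
\dot\xi=f(\xi,u)+d,\qquad z=K\xi-v,
\end{equation}
with state $\xi\in\R^n$, $\xi(0)=\xi_0$, control $u$, locally $p$-integrable disturbance $d$ and a nonzero matrix $K\in\R^{m\times n}$. The signal $v$ is produced by the controller. Sensor $i$ measures $\xi_i$.

\begin{assumption}\label{ass}
$f$ is continuous, and there is $L>0$ such that $\|f(\xi,u)-f(\xi',u)\|\le L\|\xi-\xi'\|$ for all $\xi,\xi',u$.
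\end{assumption}

The \emph{record} is the list of times, senders and contents of all packets. It is available to every sensor and to the controller, which may therefore also be distributed.

\begin{deff}
In a \emph{deterministic scheme}, sensor $i$ either stays silent or sends a packet at each time $t$. Its decision and the packet are arbitrary functions of $\xi_i$ on $[0,t]$ and of the record on $[0,t)$. The signals $u,v$ are measurable and locally bounded, and their values at $t$ are functions of the record on $[0,t]$. For each $\xi_0$ and $d$ there must be exactly one run, with finitely many packets on bounded intervals. A \emph{randomized scheme} is a deterministic scheme depending measurably on random coins.
\end{deff}

As in \cite{GM}, a scheme has \emph{gain} $\kappa>0$ if there are a function $\beta$ and a number $\eta$ such that
\begin{equation}\label{gain}
\int_0^T\|z\|^pdt\le\kappa^p\int_0^T\|d\|^pdt+\beta(\xi_0)+\eta
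\end{equation}
for all $T$, $\xi_0$ and $d$. A randomized scheme must satisfy (\ref{gain}) for every outcome of the coins, with the same $\beta$ and $\eta$.

Let $N_i(T)$ be the number of packets sent by sensor $i$ on $[0,T]$, and $N=(N_1,\dots,N_n)$. A disturbance is \emph{causal} if it is generated from the past of the run and from randomness independent of the coins. Every fixed signal is causal.

\begin{deff}
A \emph{budget} is a nonempty compact convex set $\mathcal C\subset[0,\infty)^n$. A scheme \emph{meets} $\mathcal C$ if, for every $\xi_0$ and every bounded causal disturbance, the distance from $N(T)/T$ to $\mathcal C$ tends to zero almost surely.
\end{deff}

The box $\prod_i[0,r_i]$ describes individual rate limits. The simplex $\{r\ge0:\sum_ir_i\le R\}$ describes a shared limit, whose division among the sensors may depend on the disturbance.

\begin{rmk}\label{uses}
With $v=0$, (\ref{gain}) is the $\mathcal{L}_p$-gain from $d$ to $K\xi$. With $v$ free, it is the requirement of an emulation design. Indeed, suppose that the analog law $u=\gamma(K\xi+e)$ gives $\|y\|_{p,T}\le\mu\|d\|_{p,T}+\mu'\|e\|_{p,T}+\beta'(\xi_0)$ for some output $y$. Then $u=\gamma(v)$ achieves every gain $\mu_d>\mu+\mu'\kappa$ from $d$ to $y$. In this second use, our lower bounds concern $\kappa$ and not $\mu_d$.
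\end{rmk}

\begin{rmk}
An input $Ed$ with $E$ diagonal and invertible reduces to (\ref{plant}) by rescaling the coordinates. For any invertible $E$, the results below hold with constants that also depend on $\|E\|$ and $\|E^{-1}\|$.
\end{rmk}

\section{Event-triggering mechanism}
Fix rates $r_i>0$ and let $\underline r=\min_ir_i$. All sensors send their initial values at $t=0$. The controller then runs the observer
\begin{equation}\label{obs}
\dot{\bar\xi}=f(\hat\xi,u),\quad\bar\xi(0)=\xi_0,\qquad\hat\xi=\bar\xi+\hat x,
\end{equation}
where $\hat x$ is a piecewise constant estimate of $x=\xi-\bar\xi$ with $\hat x(0)=0$. We give two ways of producing $\hat x$. Put
\[
\tilde K=\begin{pmatrix}K/G\\ \underline r\,I\end{pmatrix},
\]
with $G=\Gd(r)$ for the first and $G=\Gr(r)$ for the second. Both will ensure
\begin{equation}\label{track}
\|\tilde K(x-\hat x)\|_{p,T}\le c_p\|\dot x\|_{p,T}+\eta_0
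\end{equation}
for all $T$ and all absolutely continuous $x$ with $x(0)=0$. Here $c_p\ge1$ is a fixed constant depending only on $p$.

\emph{Periodic mechanism.} Let $h_i$ be the power of two in $[1/r_i,2/r_i)$. At $t=h_i,2h_i,\dots$ set
\begin{equation}\label{per}
\hat x_i(t)=x_i(t)+\frac1{h_i}\int_{t-h_i}^t\big(x_i(s)-x_i(t-h_i)\big)ds.
\end{equation}
The second term cancels the mean hold error of the previous period, as in sigma--delta modulation. It prevents the errors of sensors with very different periods from adding up. Since (\ref{per}) is linear, the sensor can send the same expression in $\xi_i$ and let the controller subtract the part due to $\bar\xi_i$. Each packet is then one number, and no sensor needs to listen.

\begin{lem}\label{lemper}
The periodic mechanism satisfies (\ref{track}) with $\eta_0=0$.
\end{lem}

\emph{Randomized mechanism.} Define
\[
h=\frac1{\max\{\|\tilde K\|,\max_ir_i\}},\qquad W=h\tilde K,\qquad\ell_i=\Big\lceil\frac4{hr_i}\Big\rceil.
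\]
Since $\|\tilde K_i\|\le\sqrt2\,r_i$, we have
\begin{equation}\label{W}
\|W\|\le1,\qquad\ell_i\|W_i\|\le5\sqrt2,\qquad h\ge\frac1{\sqrt{2n}\max_ir_i}.
\end{equation}
The sensors act only at multiples of $h$, called ticks, which are grouped into frames of $F$ ticks. At the start of a frame all nodes know a \emph{credit} $\Phi>0$, initially $\Phi_0$. The level $a=\vartheta\Phi^{1/p}$ is fixed during the frame. The integer $F$ and the numbers $\vartheta,\omega\in(0,1)$ and $B>0$ are design parameters.

Number the ticks of a frame $k=1,\dots,F$. Let $\delta_{ik}$ be the increment of $x_i$ since the preceding tick. Let $\delta'_{ik}=\delta_{ik}$ if $|\delta_{ik}|\le a$, and $\delta'_{ik}=0$ otherwise. Sensor $i$ updates the dynamic variable
\begin{equation}\label{phi}
\phi_{ik}=e^{-1/\ell_i}\phi_{i,k-1}+|\delta'_{ik}|,\qquad\phi_{i0}=\omega a,
\end{equation}
and applies the first of the following rules that fits.
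\begin{enumerate}
\item[(a)] If $\ell_i$ divides $k$, or $k=F$, it sends $x_i$, which replaces $\hat x_i$. At $k=F$ the packet also lists $\delta_{i1},\dots,\delta_{iF}$.
\item[(b)] If $|\delta_{ik}|>a$, it sends $\delta_{ik}$, which is added to $\hat x_i$.
\item[(c)] Otherwise it tosses a fresh coin. With probability $|\delta_{ik}|/\phi_{ik}$ it sends $\operatorname{sign}(\delta_{ik})\phi_{ik}$, which is added to $\hat x_i$. With the remaining probability it stays silent.
\end{enumerate}
Let $\varepsilon_k$ be the vector $x-\hat x$ just after tick $k$. Let $\chi=1$ if some $|\delta_{ik}|$ exceeds $a$ during the frame, and $\chi=0$ otherwise. At the end of the frame all nodes can compute the new credit
\begin{equation}\label{credit}
\Phi^+=\Phi+B\mathcal E+a^p\chi-\mathcal Q,\qquad
\mathcal E=\sum_{k=1}^F\|\delta'_k\|^p,\quad\mathcal Q=\sum_{k=1}^F\|W\varepsilon_k\|^p.
\end{equation}
Rule (c) is unbiased, so the errors of different sensors tend to cancel. Rule (b) ensures that even the worst coins cannot use up the credit.

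\begin{lem}\label{lemran}
The parameters can be chosen so that, for every $\Phi_0>0$:
\begin{enumerate}
\item[(i)] (\ref{track}) holds for every outcome of the coins, with $\eta_0=(h^{1-p}\Phi_0)^{1/p}$;
\item[(ii)] if $x$ is generated causally and $\|\dot x\|_{p,T}^p=O(T)$, then $\limsup_{T\to\infty}N_i(T)/T\le r_i$ almost surely for each $i$.
\end{enumerate}
\end{lem}

Lemmas \ref{lemper} and \ref{lemran} are proved in the Appendix. We shall need the following known inequalities.

\begin{lem}\label{known}
Let $\Delta_k$ be martingale differences in a Euclidean space, with respect to a filtration $(\mathcal F_k)$. The constants below do not depend on the dimension.
\begin{enumerate}
\item[(i)] {\rm\cite{Burk88}} $\E\|\sum\Delta_k\|^p$ and $\E(\sum\|\Delta_k\|^2)^{p/2}$ are within a factor $C_p$ of each other. In particular, this applies to Haar series.
\item[(ii)] {\rm\cite{Burk73}} $\E\|\sum\Delta_k\|^p\le C_p\E\big[(\sum\E[\|\Delta_k\|^2|\mathcal F_{k-1}])^{p/2}+\max_k\|\Delta_k\|^p\big]$.
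\item[(iii)] {\rm\cite{FS}} The Hardy--Littlewood maximal operator $M$, on $\R$ or $\mathbb Z$, satisfies $\|(\sum_i|Mw_i|^2)^{1/2}\|_p\le C_p\|(\sum_i|w_i|^2)^{1/2}\|_p$.
\item[(iv)] {\rm\cite{LO}} For vectors $y_i$ and independent fair signs $s_i$, $\E\|\sum s_iy_i\|\ge(\frac12\sum\|y_i\|^2)^{1/2}$.
\end{enumerate}
\end{lem}
The vector form of (ii) follows from (i) and the scalar form, applied to the differences $s_k\|\Delta_k\|$.

\section{Main results}
\subsection{$\mathcal{L}_p$-gain performance}
\begin{thm}\label{upper}
Let Assumption \ref{ass} hold and let $\underline r\ge2c_pL$. Take $v=K\hat\xi$ and any control law driven by the record.
\begin{enumerate}
\item[(i)] The periodic mechanism has gain $C_p\Gd(r)$, and the inter-event times of sensor $i$ are at least $1/r_i$.
\item[(ii)] The randomized mechanism has gain $C_p\Gr(r)$, with any prescribed $\eta>0$. It meets the budget $\prod_i[0,r_i]$, and the inter-event times of every sensor are always at least $h$.
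\end{enumerate}
If $f(\xi,u)=f_0(\xi)+u$, both statements also hold with $v=0$ and $u=-f_0(\hat\xi)-\alpha\hat\xi$, for $\alpha$ large enough.
\end{thm}
\begin{proof}
By (\ref{obs}), $\xi-\hat\xi=x-\hat x$ and $\dot x=f(\xi,u)-f(\hat\xi,u)+d$. The lower block of (\ref{track}) gives
\[
\|\dot x\|_{p,T}\le\|d\|_{p,T}+\frac L{\underline r}\big(c_p\|\dot x\|_{p,T}+\eta_0\big),
\]
so $\|\dot x\|_{p,T}\le2\|d\|_{p,T}+\eta_0/c_p$. The upper block then gives
\[
\|K(\xi-\hat\xi)\|_{p,T}\le2G\big(c_p\|d\|_{p,T}+\eta_0\big).
\]
This is (\ref{gain}) with $\kappa=4c_pG$, and the bias is as small as desired if $\Phi_0$ is small. For bounded $d$ we have $\|\dot x\|^p_{p,T}=O(T)$, so Lemma \ref{lemran}(ii) gives the budget. The inter-event times hold by construction.

For the last claim, put $h=\min_ih_i$ in the periodic case. In both cases $\hat x$ changes only by jumps $J_k$ at the times $kh$, and $J_k=\hat x(t)-\hat x(t-h)$ for $t\in[kh,(k+1)h)$. Holding $x$ constant after $T$ and using (\ref{track}) on $[0,T+h]$ yields
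\[
\Big(\sum_{kh\le T}\|J_k\|^p\Big)^{1/p}\le C'\big(\|\dot x\|_{p,T}+\eta_0\big),
\]
with $C'$ independent of $\alpha$ and $T$. Between jumps $\dot{\hat\xi}=-\alpha\hat\xi$, so Young's inequality gives
\[
\|\hat\xi\|_{p,T}\le\frac{\|\xi_0\|+C'(\|\dot x\|_{p,T}+\eta_0)}{(\alpha p)^{1/p}(1-e^{-\alpha h})}.
\]
The contribution of $K\hat\xi$ to the gain of $K\xi$ therefore tends to zero as $\alpha\to\infty$.
\end{proof}

\subsection{Lower bounds on the transmission rates}
The next lemma removes the coupling through the plant. It applies to every choice of $u$ and $v$.

\begin{lem}\label{hide}
Let Assumption \ref{ass} hold, and fix a deterministic scheme and $\xi_0=0$. For every bounded Lipschitz signal $x$ with $x(0)=0$, there is a causally generated disturbance with $\|d\|\le\|\dot x\|+L\|x\|$ such that, in the resulting runs:
\begin{enumerate}
\item[(i)] $z(t)-Kx(t)$ is determined by the record on $[0,t]$;
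\item[(ii)] the action of sensor $i$ at time $t$ is determined by $x_i$ on $[0,t]$ and the record on $[0,t)$;
\item[(iii)] within a product family of signals $x=(x_1,\dots,x_n)$, those that produce a given record on $[0,t]$ form a product set.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\dot\zeta=f(\zeta,u)$, $\zeta(0)=0$, and $d=\dot x-f(\zeta+x,u)+f(\zeta,u)$. This defines $d$ from event to event: use the control that would be issued if no further packet were sent, up to the next event of the resulting run. The disturbance is bounded, so the event times cannot accumulate. We have $\xi=\zeta+x$, and $\zeta$ on $[0,t]$ is determined by the record on $[0,t)$. This gives (i) and (ii).

For (iii), let two signals produce the same record, and let a third take each coordinate from one of them. At a first time where its record differed, (ii) would make each sensor act as in one of the two original runs, which is a contradiction.
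\end{proof}

\begin{thm}\label{det}
Under Assumption \ref{ass}, if a deterministic scheme has gain $\kappa$ and meets a budget $\mathcal C$, then some $r\in\mathcal C$ satisfies
\[
\Gd(r\vee L)\le C_p\kappa.
\]
\end{thm}
\begin{proof}
\emph{Step 1: weights for sensors and time scales.} Choose $J\ge0$ with $2^JL\kappa\ge\|K\|$, and let $\tau_j=2^{-j}/(4L)$ for $0\le j\le J$. Consider the compact convex set of matrices $Z_j\succeq0$ and numbers $b_{ij}$ with
\begin{equation}\label{dual}
\sum_j\operatorname{tr}Z_j=1,\qquad0\le b_{ij}\le\tau_j^2K_i^{\mathsf T}Z_jK_i.
\end{equation}
For fixed $r$, the maximum of $\sum_{i,j}b_{ij}(1-2\tau_jr_i)$ over this set equals
\begin{equation}\label{relax}
\max_j\ \tau_j^2\Big\|\sum_i(1-2\tau_jr_i)_+K_iK_i^{\mathsf T}\Big\|.
\end{equation}
Let $A^2$ be the minimum of (\ref{relax}) over $\mathcal C$. We will show that $A\le C_p\kappa$, and may assume $A>0$. By the minimax theorem, there is a single choice of $(Z,b)$ with $\sum b_{ij}(1-2\tau_jr_i)\ge A^2$ for all $r\in\mathcal C$. With $U=\sum b_{ij}$, it follows that
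\begin{equation}\label{half}
U\ge A^2,\qquad\sum_{i,j}b_{ij}(1-\tau_jr_i)\ge U/2\quad\text{for all }r\in\mathcal C.
\end{equation}

\emph{Step 2: the disturbance.} Let $\mathcal I_j$ be the family of intervals $(k\tau_j,(k+1)\tau_j]$, $k\ge0$. Fix $\lambda>0$ and apply Lemma \ref{hide} to
\[
x_i=\lambda\sum_{j=0}^J\sqrt{b_{ij}}\sum_{I\in\mathcal I_j}s_{iI}\Lambda_I,\qquad s_{iI}\in\{-1,1\}.
\]
Let $T$ be a multiple of $\tau_0$. For any signs, $\dot x$ is a Haar series whose square function is the constant $\lambda\sqrt U$. Also $x$ vanishes at multiples of $\tau_0$, so $\|x\|_{p,T}\le\tau_0\|\dot x\|_{p,T}$. Lemma \ref{known}(i) therefore gives
\begin{equation}\label{energy}
\|d\|_{p,T}\le C_p\lambda\sqrt U\,T^{1/p}.
\end{equation}

We fix the signs as late as possible. Draw independent centered Gaussian vectors $g_I$, with covariance $Z_j$ for $I\in\mathcal I_j$. Treat the intervals of $\mathcal I_0$ in order. Within one of them there are finitely many choices of signs, and hence finitely many times at which a packet can be sent or an interval ends. Go through these times in order, maintaining the property that all values of the signs not yet fixed give the same record so far. At such a time $t$, do the following.
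\begin{enumerate}
\item[(1)] For each $i$, check whether some values of its unfixed signs make sensor $i$ transmit at $t$. If so, fix at the first such values, in a preassigned order, all its unfixed signs whose intervals have their left endpoint before $t$.
\item[(2)] For each interval $I$ ending at $t$, set every $s_{iI}$ that is still unfixed to the sign of $\langle g_I,K_i\rangle$, with $\operatorname{sign}0=1$.
\end{enumerate}
By Lemma \ref{hide}(ii), after (1) each sensor takes the same action at $t$ for all remaining choices, so the property is maintained. Moreover, $s_{iI}$ is fixed in (2) exactly when sensor $i$ is silent throughout $I$. Call this event $S_{iI}$.

\emph{Step 3: the output is large.} Let $\psi_I$ equal $1$ on the middle half of $I$, $-1$ on its outer quarters, and $0$ elsewhere. It is orthogonal to affine functions, and $\int\psi_I\Lambda_I=|I|^2/8$. Fix $I\in\mathcal I_j$ and consider $\int\psi_Iz$. The tents of longer intervals are affine on $I$ and contribute nothing. The following are determined without using $g_I$: the record up to the end of $I$, and hence $z-Kx$ on $I$; the signs of shorter intervals inside $I$; the events $S_{iI}$; and the signs $s_{iI}$ fixed in (1). Consequently
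\begin{align*}
\E\Big\langle g_I,\int\psi_Iz\Big\rangle
&=\frac{\lambda\tau_j^2}8\sum_i\sqrt{b_{ij}}\;\mathbb P(S_{iI})\,\E|\langle g_I,K_i\rangle|\\
&\ge\frac{\lambda\tau_j}{11}\sum_ib_{ij}\,\mathbb P(S_{iI}),
\end{align*}
where we used $\E|\langle g_I,K_i\rangle|=(\frac2\pi K_i^{\mathsf T}Z_jK_i)^{1/2}$ and (\ref{dual}). Sensor $i$ is silent on at least $(T/\tau_j-N_i(T))_+$ of the intervals of $\mathcal I_j$ in $(0,T]$. With $\Theta=\sum_Ig_I\psi_I$, we obtain
\[
\frac1T\,\E\int_0^T\langle\Theta,z\rangle dt\ge\frac\lambda{11}\,\E\sum_{i,j}b_{ij}\Big(1-\tau_j\frac{N_i(T)}T\Big)_+.
\]
Each realization of $d$ is a bounded signal, so the budget applies to it. By (\ref{half}) and Fatou's lemma, the lower limit of the right side is at least $\lambda U/22$.

On the other hand, $\Theta(t)$ is Gaussian with a covariance of trace one, so $\E\|\Theta(t)\|^q\le C_p$. By H\"older's inequality, (\ref{gain}) and (\ref{energy}), the upper limit of the left side is at most $C_p\kappa\lambda\sqrt U$. Hence $A\le\sqrt U\le C_p\kappa$.

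\emph{Step 4: conclusion.} Let $r\in\mathcal C$ minimize (\ref{relax}). For $L\le\nu\le2^JL$, choose $j$ with $\nu\le2^jL<2\nu$. If $r_i\le\nu$, then $1-2\tau_jr_i\ge1/2$. Therefore $\|K_{\{i:\,r_i\le\nu\}}\|\le\sqrt2A/\tau_j\le12A\nu$. For $\nu>2^JL$ we have $\|K\|\le\kappa\nu$. For $\nu<L$ no entry of $r\vee L$ is at most $\nu$.
\end{proof}

Step 2 inspects what the sensors would do, which a causal disturbance cannot do when the sensors toss coins. Independent signs remain available, and they give the next bound.

\begin{thm}\label{ran}
Under Assumption \ref{ass}, if a randomized scheme has gain $\kappa$ and meets a budget $\mathcal C$, then some $r\in\mathcal C$ satisfies
\[
\Gr(r\vee L)\le104\,\kappa.
\]
This remains true if (\ref{gain}) is required only in expectation, for causal disturbances.
\end{thm}
\begin{proof}
Let $A=26\kappa$ and $S=\{i:\|K_i\|\ge AL\}$. For $i\in S$ put $\tau_i=A/\|K_i\|\le1/L$. It suffices to find $r\in\mathcal C$ with $\tau_ir_i\ge1/4$ for all $i\in S$. Suppose that there is none. By the minimax theorem there is a probability vector $\pi$ on $S$ with
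\begin{equation}\label{sep}
\sum_{i\in S}\pi_i\tau_ir_i\le1/4\quad\text{for all }r\in\mathcal C.
\end{equation}
For $i\in S$ let $x_i=\lambda\sqrt{\pi_i}\sum_Is_{iI}\Lambda_I$, where $I$ runs over the intervals $(k\tau_i,(k+1)\tau_i]$ and the signs are independent and fair. Put $x_i=0$ for $i\notin S$. Lemma \ref{hide}, applied for each outcome of the coins, gives a causal disturbance with $\|d\|\le3\lambda/2$.

Fix $t$. Let $I_i$ be the interval of sensor $i$ containing $t$, and let $w_i=2\Lambda_{I_i}(t)/\tau_i\in[0,1]$. Condition on the coins, on all signs other than the $s_{iI_i}$, and on the record on $[0,t]$. By Lemma \ref{hide}(iii), the remaining signs are uniformly distributed on a subcube. Let $V\subset S$ be its set of free coordinates. Adding a constant to a symmetric random vector cannot decrease its expected norm. Lemmas \ref{hide}(i) and \ref{known}(iv) therefore give
\[
\E\|z(t)\|\ge\frac{\lambda A}{2\sqrt2}\,\E\Big(\sum_{i\in V}\pi_iw_i^2\Big)^{1/2}
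\ge\frac{\lambda A}{2\sqrt2}\sum_{i\in S}\pi_iw_i^2\,\mathbb P(i\in V).
\]
If sensor $i$ is silent on $I_i$ both in the actual run and in the run with $s_{iI_i}$ reversed, then the two records agree on $[0,t]$ by Lemma \ref{hide}(ii), and $i\in V$. Reversing a sign preserves the distribution. Thus $\mathbb P(i\notin V)$ is at most twice the probability that sensor $i$ transmits in $I_i$. The mean of $w_i^2$ over $I_i$ is $1/3$, so
\[
\frac1T\int_0^T\E\|z\|dt\ge\frac{\lambda A}{6\sqrt2}\Big(1-2\,\E\sum_{i\in S}\pi_i\min\Big\{1,\frac{\tau_iN_i(T)}T\Big\}\Big)-o(1).
\]
By (\ref{sep}) and Fatou's lemma, the lower limit is at least $\lambda A/(12\sqrt2)>3\lambda\kappa/2$. By (\ref{gain}) and H\"older's inequality, the upper limit is at most $3\lambda\kappa/2$. This is a contradiction.
\end{proof}

\begin{rmk}
The amplitude $\lambda$ is arbitrary in both proofs. Theorems \ref{det} and \ref{ran} therefore hold even if the budget is required only for disturbances below some fixed positive amplitude. The disturbances used are persistent.
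\end{rmk}

\subsection{Minimum total transmission rate}
Let $R_{\rm det}(\kappa)$ (resp., $R_{\rm ran}(\kappa)$) be the infimum of the $R$ for which a deterministic (resp., randomized) scheme has gain $\kappa$ and meets the budget $\{r\ge0:\sum r_i\le R\}$. Define
\[
\sigma_j=\min_{|S|\le j}\|K_{S^c}\|,\qquad\rho_{\rm det}=\sum_{j=0}^{n-1}\sigma_j,\qquad\rho_{\rm ran}=\sum_{i=1}^n\|K_i\|.
\]
Thus $\sigma_j$ is the smallest norm that remains after deleting $j$ columns of $K$.

\begin{cor}\label{total}
Under Assumption \ref{ass}, for every $\kappa>0$ and $\star\in\{{\rm det},{\rm ran}\}$,
\[
\frac{\rho_\star}{C_p\kappa}-nL\ \le\ R_\star(\kappa)\ \le\ C_p\Big(\frac{\rho_\star}\kappa+nL\Big).
\]
The deterministic upper bound is achieved by periodic sampling. If $f(\xi,u)=f_0(\xi)+u$, the same bounds hold when $v=0$ is imposed.
\end{cor}
\begin{proof}
Both $\Gd$ and $\Gr$ are nonincreasing in $r$ and homogeneous of degree $-1$. By Theorems \ref{upper}--\ref{ran}, it suffices to show that $\inf\{\sum r_i:G_\star(r)\le1\}$ lies between $\rho_\star$ and $4\rho_\star$. For $\Gr$ it clearly equals $\rho_{\rm ran}$.

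If $\Gd(r)\le1$ and the sensors are ordered so that $r_1\ge\dots\ge r_n$, then $\sigma_j\le\|K_{\{j+1,\dots,n\}}\|\le r_{j+1}$. Hence $\sum r_i\ge\rho_{\rm det}$.

Conversely, let $S_l$ attain $\sigma_{2^l-1}$, with $S_0=\emptyset$ and $S_l=\{1,\dots,n\}$ once $2^l>n$. Let $l(i)$ be the least $l$ with $i\in S_{l+1}$, and put $r_i=\sigma_{2^{l(i)}-1}$. Given $\nu>0$, let $l$ be least with $\sigma_{2^l-1}\le\nu$. If $r_i\le\nu$, then $l(i)\ge l$, so $i\notin S_l$. Thus $\|K_{\{i:\,r_i\le\nu\}}\|\le\nu$. Finally, $\sum r_i\le\sum_l2^{l+1}\sigma_{2^l-1}\le4\rho_{\rm det}$. Any zero rates may be replaced by arbitrarily small positive ones.
\end{proof}

\subsection{Comparison with the existing strategies}
Theorem \ref{det} places no restriction on the form of a local rule. It applies to decentralized versions of static thresholds \cite{tabuada,WangLemmon}, time-varying thresholds \cite{MazoCao}, dynamic rules \cite{Girard,GM} and time-regularized rules \cite{Dolk}, whenever they satisfy (\ref{gain}) for the plant (\ref{plant}). If such a rule has gain $\kappa$ and meets $\mathcal C$, then by Theorem \ref{upper} there is $r\in\mathcal C$ for which the periodic mechanism with rates $C_p(r\vee L)$ and $v=K\hat\xi$ also has gain $\kappa$. These rules may still transmit much less for particular disturbances.

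For randomized rules, (\ref{Gd}) and (\ref{Gr}) give $\Gr\le\Gd\le\sqrt n\,\Gr$. So in the fast-sampling regime the saving is at most of order $\sqrt n$. Note that fixing the coins turns our randomized mechanism into a deterministic scheme with the same gain. By Theorem \ref{det}, a disturbance that knows all the coins in advance can force it to transmit at the deterministic rate. Even such a disturbance cannot violate the gain or the MIET.

\section{Example}
Consider the ring of nonlinear agents
\[
\dot\xi_i=H(\xi_{i+1})+u_i+d_i,\qquad z=K\xi,
\]
with indices taken modulo $n$. Let $H$ be the piecewise linear function with slopes $1$ and $2$ used in \cite{GM}, so that $L=2$. The table gives the orders in $n$ of the quantities in Corollary \ref{total} for three outputs. When $K$ is a row, $\sigma_j$ is the norm of what remains after its $j$ largest entries are deleted.

\begin{center}
\begin{tabular}{lccc}
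\toprule
output & $\|K\|$ & $\rho_{\rm det}$ & $\rho_{\rm ran}$\\
\midrule
$z=\xi$ & $1$ & $n$ & $n$\\
$z=n^{-1/2}\sum_i\xi_i$ & $1$ & $n$ & $\sqrt n$\\
$z=\sum_i\xi_i/i$ & $1$ & $\sqrt n$ & $\log n$\\
\bottomrule
\end{tabular}
\end{center}

Consider the second output, for which $\sigma_j=\sqrt{1-j/n}$, and let $\kappa\le1/(C_p\sqrt n)$. A single sensor seeing the whole state could manage with $O(1/\kappa)$ packets per unit time. With separate sensors, every deterministic rule needs order $n/\kappa$ in the worst case. The randomized mechanism gives the same guarantee with order $\sqrt n/\kappa$, and no rule needs less. Its tick $h$ has order $\kappa$, and each sensor transmits on a fraction $O(1/\sqrt n)$ of the ticks. For the first output the errors of different sensors cannot cancel, and randomization saves at most a constant factor.

\section{Conclusion}
For globally Lipschitz plants with a separate disturbance on each measured coordinate, we have determined the packet rates needed for an $\mathcal{L}_p$-gain, up to a factor depending only on $p\in(1,\infty)$ and an additive term of order $L$ per sensor. To this accuracy, deterministic event-triggering has the same worst-case cost as periodic sampling. Randomized triggering can reduce the cost by a factor of order $\sqrt n$ without weakening the gain guarantee. The results do not settle the sharp constants, rates below the Lipschitz constant, or plants whose disturbance does not reach every coordinate. The number of bits is also a separate question, since the last packet of each frame is long.

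\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lemper}]
By causality we may assume $\dot x=0$ after $T$. Let $S_j=\{i:h_i=2^{-j}\}$. These sensors have $\underline r\le r_i<2^{j+1}$, so $2^{-j}\|\tilde K_{S_j}\|\le2\sqrt2$ by (\ref{Gd}).

Let $g\in\mathcal L_q[0,\infty)$ be vector-valued. For $s\ge0$, let $I$ be the dyadic interval of length $2^{-j}$ containing $s$, let $b$ be its right endpoint, and let $g_{I^+}$ be the mean of $g$ over the next such interval. Define
\[
P_jg(s)=2^j\int_s^b\big(g(t)-g_{I^+}\big)dt.
\]
The correction in (\ref{per}) that is held on $I^+$ equals $2^j\int_I(b-s)\dot x_i(s)ds$. Fubini's theorem and the Cauchy--Schwarz inequality thus give
\begin{align*}
\int\langle g,\tilde K(x-\hat x)\rangle
&=\sum_j\int\big\langle P_jg,\,2^{-j}\tilde K_{S_j}\dot x_{S_j}\big\rangle\\
&\le2\sqrt2\int\|\dot x\|\Big(\sum_j\|P_jg\|^2\Big)^{1/2}.
\end{align*}
It remains to show that $g\mapsto(P_jg)_j$ maps $\mathcal L_q$ to $\mathcal L_q(\ell_2)$ with norm at most $C_p$.

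Write $g=\sum_{l\in\mathbb Z}D_lg$, where $D_lg$ is the Haar component on the dyadic intervals of length $2^{-l}$. On each such interval, $D_lg$ has mean zero and constant norm, and it is constant on each half. Put $U_kg=(P_jD_{j-k}g)_j$, so that our operator is $\sum_{k\in\mathbb Z}U_k$.

For $k\le0$, the vanishing means give $\|P_jD_{j-k}g(s)\|\le2^k\|D_{j-k}g(s)\|$. By Lemma \ref{known}(i), $U_k$ has norm at most $C_p2^k$.

For $k\ge1$, the function $w=D_{j-k}g$ is constant on $I$ and on $I^+$, so
\[
\|P_jw(s)\|\le\|w(s)-w(s+2^{-j})\|\le3M(\|w\|)(s),
\]
where $M$ is the uncentered maximal operator. By Lemma \ref{known}(i) and (iii), the $U_k$ are bounded uniformly in $k$ for every exponent in $(1,\infty)$. The middle term vanishes except on the last fraction $2^{1-k}$ of each dyadic interval of length $2^{k-j-1}$, and $w$ is constant on these intervals. Hence, for the exponent $2$, the norm of $U_k$ is at most $3\cdot2^{-k/2}$. By interpolation, the norms for the exponent $q$ decay geometrically in $k$. Summing over $k$ completes the proof.
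\end{proof}

\begin{proof}[Proof of Lemma \ref{lemran}]
\emph{The mean loss in a frame.} Condition on the past at the start of a frame, and order its coins by tick and then by sensor. When rule (c) applies, let $\Delta_{il}$ be $\delta_{il}$ minus the amount sent; otherwise let $\Delta_{il}=0$. For causally generated $x$, these are martingale differences. They satisfy $|\Delta_{il}|\le\phi_{il}$ and have conditional variance at most $|\delta'_{il}|\phi_{il}$.

Fix $k$. The error $\varepsilon_{ik}$ is the sum of the $\Delta_{il}$ over the ticks $l\le k$ since the last use of rule (a), or since the start of the frame. This set of ticks is deterministic and has fewer than $\ell_i$ elements. By (\ref{phi}), on this set $\phi_{il}\le e\,\phi_{ik}$ and $\sum_l|\delta'_{il}|\le e\,\phi_{ik}$. Lemma \ref{known}(ii), applied to $W\varepsilon_k=\sum W_i\Delta_{il}$, gives
\[
\E\|W\varepsilon_k\|^p\le C_p\,\E\Big(\sum_i\|W_i\|^2\phi_{ik}^2\Big)^{p/2}.
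\]
Solving (\ref{phi}) gives $\phi_{ik}\le e^{-k/\ell_i}\omega a+2\ell_i(M\delta'_i)(k)$, where $\delta'_i$ is extended by zero outside the frame. We sum over $k$ and use (\ref{W}) and Lemma \ref{known}(iii) to obtain
\begin{equation}\label{mean}
\E\mathcal Q\le B\,\E\mathcal E+B'\omega^pa^p.
\end{equation}
Here $B$ depends only on $p$, and we use this $B$ in (\ref{credit}). The constant $B'$ depends on $p$, $W$ and the $\ell_i$, but not on $F$, $\omega$ or $\vartheta$.

\emph{The parameters.} Let $\bar\ell=\max_i\ell_i$. First choose $\omega$ with $B'\omega^p\le1/(2\bar\ell)$. Then choose $F$ with $1+\ln(1+F/\omega)\le F/\bar\ell$. Since $|\delta'_{ik}|\le a$ and $\phi_{ik}\le(\omega+F)a$, there is a constant $D\ge1$, independent of $\vartheta$, such that always
\[
B\mathcal E+a^p+\mathcal Q\le Da^p=D\vartheta^p\Phi.
\]
Finally choose $\vartheta$ with $D^2\vartheta^p\le1/(2\bar\ell)$. In particular $D\vartheta^p\le1/2$.

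\emph{Proof of (i).} In every frame $\mathcal Q\le\Phi/2$. So the credit stays positive and covers the loss of an unfinished frame. Both $\mathcal E$ and $a^p\chi$ are at most the sum of $\|\delta_k\|^p$ over the frame. Numbering the ticks from time zero and summing (\ref{credit}) over the completed frames, we get
\[
\sum_{kh\le T}\|W\varepsilon_k\|^p\le\Phi_0+(B+1)\sum_{kh\le T}\|\delta_k\|^p\le\Phi_0+(B+1)h^{p-1}\|\dot x\|_{p,T}^p.
\]
On $[kh,(k+1)h)$ we have $x-\hat x=\varepsilon_k+(x-x(kh))$. After multiplication by $\tilde K$, the second term has norm at most $h\|\tilde K\|\|\dot x\|_{p,T}\le\|\dot x\|_{p,T}$ on $[0,T]$. This proves (\ref{track}) for any $c_p\ge1+(B+1)^{1/p}$.

\emph{Proof of (ii).} Let $Y=\Phi^+/\Phi-1$. Then $|Y|\le D\vartheta^p\le1/2$, so $\ln(1+Y)\ge Y-Y^2$. By (\ref{credit}) and (\ref{mean}), conditionally on the past,
\[
\E\big[\ln(\Phi^+/\Phi)-\vartheta^p\chi\big]\ge-\vartheta^p\big(B'\omega^p+D^2\vartheta^p\big)\ge-\vartheta^p/\bar\ell.
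\]
The variables in brackets are uniformly bounded. Also, the credit at time $T$ is at most $\Phi_0+(B+1)h^{p-1}\|\dot x\|^p_{p,T}=O(T)$. By the strong law for bounded martingale differences, the upper long-run fraction of frames with $\chi=1$ is almost surely at most $1/\bar\ell$. Rule (b) therefore costs sensor $i$ at most $F/\ell_i$ packets per frame on average.

Rule (a) costs at most $F/\ell_i+1$ packets per frame. For rule (c), (\ref{phi}) gives
\[
\frac{|\delta'_{ik}|}{\phi_{ik}}=1-\frac{e^{-1/\ell_i}\phi_{i,k-1}}{\phi_{ik}}\le\frac1{\ell_i}+\ln\frac{\phi_{ik}}{\phi_{i,k-1}},
\]
so the transmission probabilities in a frame sum to at most $F/\ell_i+\ln(1+F/\omega)$. By the strong law again and the choice of $F$, sensor $i$ almost surely sends at most $4F/\ell_i\le Fhr_i$ packets per frame in the long run. A frame lasts $Fh$ time units, which proves (ii).
\end{proof}

\end{document}
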